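\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ts}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ps}{\partial_\sigma}

\begin{document}

\title{Hydrodynamic limit and stability analysis of a\\ third-order traffic flow model with hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drivers react more strongly to a closing gap than to an opening one. The third-order traffic model of Gerster and Visconti was designed to capture this asymmetry, but its waves have been analysed only for a single hesitation law, which produces no hysteresis. In this work, acceleration and deceleration follow different laws. The macroscopic system is then not conservative and its hysteresis loops do not close. For large data with bounded initial acceleration, we prove that it has exactly one global solution with bounded acceleration that obeys a minimum principle. This solution depends H\"older continuously on the data and is the limit of the Follow-the-Leader dynamics. Shocks and merely measurable driver-dependent quantities are allowed. Furthermore, we prove that a localized slowdown never dissolves. It becomes a jam with reduced outflow, whose depth is selected by an explicit scalar condition.
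\end{abstract}

\section{Introduction}

Traffic can be described car by car or through a density and a mean velocity. A macroscopic model is on firm ground when its Cauchy problem is well posed and its solutions are limits of a car-following model. For the Aw-Rascle-Zhang (ARZ) model \cite{AR,Zhang} and its multiclass versions, this link to the Follow-the-Leader dynamics \cite{GHR} has been studied in \cite{AKMR,BR,DFR,MM}. These works use a quantity that is conserved along each car and ties its velocity to its current headway.

Observed traffic has no such relation. Accelerating and decelerating cars follow different curves in the headway-velocity plane \cite{TM}, and Newell \cite{Newell} proposed this asymmetry as an explanation of stop-and-go waves. To include it in the ARZ framework, Gerster and Visconti \cite{GV} introduced a third-order model (TOM), in which the hesitation $h$ of a driver obeys its own evolution law $\dot h=\h'(\rho)\dot\rho$. Following Corli and Fan \cite{CF1}, they suggest one function $\h_A$ for acceleration and another function $\h_D$ for deceleration. With the road coordinate $\xi$, the model then reads formally as
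\begin{equation}\label{Euler}
\begin{cases}
\partial_t\rho+\partial_\xi(\rho v)=0,\\
(\partial_t+v\partial_\xi)\big(v+q(h)\big)=0,\\
(\partial_t+v\partial_\xi)\big(h-\h_D(\rho)\big)=\big(\h_D'(\rho)-\h_A'(\rho)\big)\,\rho\,(\partial_\xi v)^+.
\end{cases}
\end{equation}
The conservative form and the Temple structure found in \cite{GV} belong to the case $\h_A=\h_D$, where the right-hand side vanishes and each driver stays on one curve. As pointed out in \cite{GV2}, the classical proofs of the hydrodynamic limit rest on this conservative form.

Several results are available for other hysteresis laws. Corli and Fan \cite{CF1,CF2} solve Riemann problems for first- and second-order traffic models with hysteresis and construct stop-and-go waves. Fan and Shu \cite{FS} obtain weak solutions of the first-order model from an upwind scheme. For scalar laws that switch between two fluxes according to the sign of the gradient, there is a contractive semigroup in the stable case \cite{ABS1,BS}, while uniqueness can fail in the unstable case \cite{ABS2}. Scalar laws with play, relay or Preisach operators are treated in \cite{Vis2,BM,GM}, where uniqueness follows from $L^1$-estimates of Kru\v{z}kov type.

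The memory in \eqref{Euler} is of Duhem type \cite{Vis1} and behaves differently. Every cycle of braking and accelerating increases the headway. Hence, the state of a driver depends on the total variation of the past velocity, which is not continuous even under uniform convergence. Moreover, the solution is not continuous in $L^1$ with respect to data of bounded variation, see Remark~\ref{RemSharp}.

We develop a large-data theory for \eqref{Euler} in Lagrangian coordinates, in the case $\h_A'<\h_D'$ of cautious acceleration. Solutions are selected by two conditions: accelerations are bounded, and no car is slower than a given car ahead has recently been. We prove that these conditions imply uniqueness and stability (Theorem~\ref{ThmStab}), and that the whole Follow-the-Leader family converges to the selected solution (Theorem~\ref{ThmLimit}). To our knowledge, neither uniqueness nor a hydrodynamic limit was known for a traffic model with this kind of memory. We then show that a localized slowdown turns into a permanent jam (Theorem~\ref{ThmJam}). For the classical Follow-the-Leader law, the depth and the outflow of the jam are the same for all sufficiently strong slowdowns, a feature that is reported for wide jams on highways \cite{KR}.

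The proofs use the asymmetry itself. Deceleration waves are faster than acceleration waves and erase small oscillations at a definite rate. This gives a logarithmic bound on the number of acceleration phases of each driver. As a consequence, the memory is log-Lipschitz with respect to a distance between velocity graphs, which suffices for an Osgood argument. We parametrize graphs by Minty's device \cite{Minty}, view shocks as facets of a moving graph in the spirit of Giga \cite{Giga}, and compare two shocks by a truncation modelled on \cite{Kruzkov}.

\medskip\noindent
Section~\ref{SecMicro} introduces the microscopic model and its a priori bounds. Section~\ref{SecMacro} defines admissible solutions of the macroscopic model and rewrites it in sheared coordinates. Section~\ref{SecStab} contains the stability analysis and Section~\ref{SecLimit} the hydrodynamic limit. Localized slowdowns are discussed in Section~\ref{SecJam}.

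\section{Microscopic description of traffic flow with hysteresis}\label{SecMicro}

Cars of length $\eps$ are indexed by $i\in\mathbb Z$, and car $i$ follows car $i-1$. The cars $i\le0$ drive at a common constant speed. We denote the headway by $\eps\tau_i$, so that $\rho_i=1/\tau_i$ is the local density, and we write $a^\pm=\max\{\pm a,0\}$.

\subsection{The third-order model with two hesitation laws}

Put $p_A(\tau)=\h_A(1/\tau)$ and $p_D(\tau)=\h_D(1/\tau)$. With driver-dependent constants $\omega_i$, the microscopic model is
\begin{equation}\label{FtL}
\begin{cases}
\eps\dot\tau_i=v_{i-1}-v_i,\\
v_i+q(h_i)=\omega_i,\\
\dot h_i=p_A'(\tau_i)\,\dot\tau_i^+-p_D'(\tau_i)\,\dot\tau_i^-.
\end{cases}
\end{equation}
We make the following assumptions throughout.
\begin{itemize}
\item[(H1)] The function $q\in C^2(\R)$ is a convex bijection of $\R$ with $q'>0$. The functions $p_A,p_D\in C^2(0,\infty)$ are convex, with $p_D(0+)=\infty$ and $p_A(\infty)=-\infty$.
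\item[(H2)] Acceleration is more cautious than deceleration, i.e.\ $p_D'<p_A'<0$.
\end{itemize}
Convexity of $p_A,p_D$ is the usual ARZ condition $\rho\h''+2\h'\ge0$. The two limits exclude collisions and vacuum. The basic example is
\begin{equation}\label{GHR}
q(h)=h,\qquad \h_A(\rho)=c_A\log\rho,\qquad \h_D(\rho)=c_D\log\rho,\qquad 0<c_A<c_D.
\end{equation}
It gives the classical law $\dot v_i=c\,(v_{i-1}-v_i)/(\eps\tau_i)$, with sensitivity $c=c_A$ in acceleration and $c=c_D$ in deceleration.

The variable $w=h-p_D(\tau)$ is constant during deceleration. We use $(v,w,\omega)\in\R^3$ as the state and define, with $h=q^{-1}(\omega-v)$,
\[
\tau=S(v,w,\omega):=p_D^{-1}(h-w),\qquad
b_{A,D}:=\frac{-1}{q'(h)\,p_{A,D}'(\tau)},\qquad
g:=\big(p_A'(\tau)-p_D'(\tau)\big)b_A.
\]
Then $S\in C^2$ and $b_A,b_D,g\in C^1$, and \eqref{FtL} becomes
\begin{equation}\label{FtL2}
v_{i-1}-v_i=\eps\big(b_A\dot v_i^+-b_D\dot v_i^-\big),\qquad \dot w_i=g\,\dot v_i^+.
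\end{equation}
The assumptions give
\begin{equation}\label{Structure}
\begin{gathered}
0<b_D<b_A,\qquad g>0,\qquad \partial_vS=b_D,\qquad g\,\partial_wS=b_A-b_D,\\
b_A\text{ and }b_D\text{ are nondecreasing in }v\text{ and in }w.
\end{gathered}
\end{equation}

\subsection{A priori bounds}

Let $d_i=v_{i-1}-v_i$. We consider initial values that satisfy
\begin{equation}\label{DiscData}
|v_i(0)|+|w_i(0)|+|\omega_i|\le K_0,\qquad d_i(0)\le K_0\eps,\qquad \sum_i d_i(0)^+\le K_0
\end{equation}
with $K_0$ independent of $\eps$. The second condition bounds the initial accelerations. Decelerations may be of order $1/\eps$.

\begin{lemma}\label{LemApriori}
The system \eqref{FtL2} has a unique global solution. There is a constant $C$, independent of $\eps$, $i$, $t$ and $L>0$, such that
\[
|v_i|+|w_i|\le C,\qquad \dot v_i\le C,\qquad \int_0^\infty|\dot v_i|\dd t\le C,\qquad \eps\sum_{i\eps\le L}|\dot v_i|\le C(1+L).
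\]
\end{lemma}

\begin{proof}
Each car solves a locally Lipschitz equation driven by its predecessor, and $\dot v_i$ has the sign of $d_i$. By induction, $v_i$ stays between the infimum and the supremum of the initial velocities, so $h_i$ is bounded. Summing the inequalities $\frac{\mathrm d}{\mathrm dt}d_j^+\le\dot v_{j-1}^+-\dot v_j^+$ over $1\le j\le i$ gives $\int\dot v_i^+\dd t\le K_0$. The quantity $p_A(\tau_i)$ decreases only during acceleration, where its derivative is $-\dot v_i/q'(h_i)$, and $w_i$ never decreases. Hence
\begin{equation}\label{NoVacuum}
p_A(\tau_i)\ge p_A(\tau_i(0))-\frac{K_0}{\inf q'(h_i)},\qquad p_D(\tau_i)\le h_i-w_i(0).
\end{equation}
Thus $\tau_i$ stays in a compact subset of $(0,\infty)$. This proves global existence and the first and third bounds.

Let $K=K_0/\min b_A$, with the minimum taken over the range of the states, and assume $\dot v_{i-1}\le K$. The function $d_i-\eps Kb_A(v_i,w_i,\omega_i)$ is initially nonpositive. Wherever it is positive, we have $\dot v_i>K$. Then $d_i$ decreases and, by \eqref{Structure}, $b_A$ does not. So the function stays nonpositive, and $\dot v_i\le K$ follows by induction. In particular $d_i^+\le C\eps$. The last bound follows from $\eps|\dot v_i|\le C(2d_i^+-d_i)$ by summation.
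\end{proof}

Only a compact range of states is visited. Therefore, laws with $p_A(\infty)>-\infty$, such as power laws, are also covered whenever the first bound in \eqref{NoVacuum} keeps $\tau_i$ uniformly bounded. It suffices to modify them outside that range.

\section{The macroscopic model with hysteresis}\label{SecMacro}

Let $x\approx i\eps$ be the Lagrangian label, which increases upstream. The formal limit of \eqref{FtL} is
\begin{equation}\label{Macro}\tag{$\mathcal S$}
\begin{cases}
\partial_tS(v,w,\omega)+\partial_xv=0,\\
\partial_t\omega=0,\\
\partial_tw=g(v,w,\omega)\,(\partial_tv)^+,
\end{cases}
\end{equation}
which is the Lagrangian form of \eqref{Euler}. By \emph{data} we mean bounded Borel functions $v^0,w^0,\omega$ on $\R$ with the following properties. The velocity $v^0$ is left-continuous, has bounded variation and equals a constant $\bar v$ on $(-\infty,0]$, and $v^0(x)+K_0x$ is nondecreasing for some $K_0$.

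\subsection{Admissible solutions}

\begin{definition}\label{DefSol}
A pair $(v,w)$ of bounded Borel functions on $[0,\infty)\times\R$ is an \emph{admissible solution} if the following holds for some constants $K,\Lambda>0$.
\begin{itemize}
\item[(A1)] For every $x$, the function $t\mapsto v(t,x)-Kt$ is nonincreasing and right-continuous. The map $x\mapsto v(\cdot,x)$ is continuous into $L^1_{\rm loc}$. Moreover, $v=\bar v$ for $x\le0$, and $v(0,x)=v^0(x)$ for a.e.\ $x$.
\item[(A2)] For a.e.\ $x$, the function $w(\cdot,x)$ is Lipschitz and solves the third equation of \eqref{Macro} with $w(0,x)=w^0(x)$.
\item[(A3)] The first equation of \eqref{Macro} holds in the sense of distributions for $t>0$.
\item[(A4)] For all $x\in\R$, $k>0$ and $t>\Lambda k$, we have the \emph{minimum principle}
\[
v(t,x)\ge\min_{t-\Lambda k\le s\le t}v(s,x-k).
\]
\end{itemize}
\end{definition}

By (A1), the positive part of the measure $\partial_tv$ is a bounded function, so the product in (A2) is unambiguous. Also, $v(\cdot,x)$ jumps only downwards and is lower semicontinuous.

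\begin{remark}
Condition (A4) cannot be omitted. Let $q(h)=h$ and let $p_A,p_D$ be affine near a constant state, so that $b_A,b_D$ are constant there. For small $\delta>0$, the Lipschitz function
\[
v=\bar v-\delta\big(\min\{1,\ t-b_Dx,\ b_Ax-t\}\big)^+
\]
and the corresponding $w$ satisfy (A1)--(A3) with constant data. It describes a jam that appears without a cause.
\end{remark}

Fix a compact box that contains the states of the solutions under consideration. By enlarging $K$ and $\Lambda$, we may assume $K\ge K_0$, $\Lambda\ge1$ and $2\lambda\le b_D<b_A\le\Lambda$ on the box, for some $\lambda>0$. From now on, $C$ and $c$ denote positive constants that depend only on the model, on these bounds, and on the size of the region $[0,T]\times[0,L]$ considered.

\subsection{Sheared coordinates}

We extend a solution to $t<0$ by $v(t,x)=v^0(x-t/\Lambda)$ and $w(t,x)=w^0(x)$. Then $v(t,x)-Kt$ is nonincreasing on $\R$ for a.e.\ $x$, and by continuity in $x$ for all $x$. With $\kappa=\lambda/(2K\Lambda)$, we define
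\[
\ts(\sigma,x)=\min\{t:\ t-\kappa v(t,x)\ge\sigma\},\qquad u=\frac{\ts-\sigma}{\kappa},\qquad W(\sigma,x)=w(\ts(\sigma,x),x).
\]
The curve $\sigma\mapsto(\ts,u)$ runs through the graph of $v(\cdot,x)$ with its jumps filled in.

The \emph{facet} through $(\sigma,x)$ is the maximal $\sigma$-interval containing it on which $\ts(\cdot,x)$ is constant. It is a single point unless it represents a shock. On a facet, $u$ decreases with slope $-1/\kappa$ from $u^\uparrow:=v(\ts-,x)$ to $u^\downarrow:=v(\ts,x)$. The following lemma is proved in the appendix.

\begin{lemma}\label{LemShear}
The functions $u$ and $\ts$ are Lipschitz on $\R^2$ and have the following properties.
\begin{itemize}
\item[(i)] We have $u(\sigma,x)\le y$ if and only if $v(\sigma+\kappa y,x)\le y$. Moreover, $-1\le\kappa\ps u\le\lambda/\Lambda$. The function $u^\uparrow$ is upper semicontinuous and $u^\downarrow$ is lower semicontinuous.
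\item[(ii)] The equation $\partial_xu+B\ps u=0$ holds a.e., with $\lambda\le B\le\Lambda$. Almost everywhere in $\{\ts>0\}$,
\[
B=\begin{cases}b_A(u,W,\omega)&\text{if }\ps u>0,\\ \text{the mean of }b_D(\cdot,W,\omega)\text{ over }[u^\downarrow,u^\uparrow]&\text{if }\ps u<0.\end{cases}
\]
\item[(iii)] Let $P(\sigma,x)=\int_0^{\ts^+}(\partial_tv)^+\dd t$. Then $\ps P=(\ps u)^+\mathbf 1_{\{\ts>0\}}$. For a.e.\ $x$, the function $W(\cdot,x)$ is Lipschitz and $\ps W=g(u,W,\omega)\,\ps P$.
\item[(iv)] If $\ts(\sigma_0,x_0)>\Lambda k$, there is a Lipschitz curve $\theta$ on $[x_0-k,x_0]$ with $\theta(x_0)=\sigma_0$, $0\le\theta'\le\Lambda$ and $u(\theta(x),x)\le u(\sigma_0,x_0)$.
\end{itemize}
\end{lemma}

We often use the following \emph{transport principle}. Let $U$ and $\theta$ be Lipschitz, and let $\partial_xU+\theta'\ps U\le f(x)$ a.e.\ in a one-sided neighbourhood of the curve $\sigma=\theta(x)$. Then $U(\theta(x),x)-\int^xf$ is nonincreasing. Indeed, this holds on almost every nearby translate of the curve by Fubini's theorem, and on the curve itself by continuity.

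The next lemma sharpens the minimum principle to the local wave speeds.

\begin{lemma}\label{LemCone}
Let $0\le\gamma_1<\gamma_2$ be bounded measurable functions on $[x_0-k,x_0]$, and put $\theta_j(x)=\sigma_0-\int_x^{x_0}\gamma_j$. Assume that $\ts>0$ on the closed triangle $\{\theta_2(x)\le\sigma\le\theta_1(x)\}$. Assume also that, a.e.\ in this triangle, $B\le\gamma_2$ where $\ps u>0$ and $B\ge\gamma_1$ where $\ps u<0$. Then
\[
\mu(x):=\min_{[\theta_2(x),\theta_1(x)]}u(\cdot,x)
\]
is nondecreasing. In particular, $\mu(x_0-k)\le u(\sigma_0,x_0)$.
\end{lemma}

\begin{proof}
Fix $x_1<x_0$, put $y=\mu(x_1)$, and let $\sigma_m$ be the midpoint of the section at $x_1$. For $x\ge x_1$ close to $x_1$, we have $\theta_2(x)<\sigma_m<\theta_1(x)$, and $u(\sigma_m,x)\ge y$ by Lemma~\ref{LemShear}(iv). For $\theta_2(x)\le\sigma\le\sigma_m$, put
\[
U(\sigma,x)=\min\Big\{y,\ \min_{[\sigma,\sigma_m]}u(\cdot,x)\Big\}.
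\]
This function is Lipschitz, with $\ps U\ge0$. Its gradient vanishes a.e.\ on $\{U=y\}$ and equals that of $u$ a.e.\ on $\{U=u\}$. At every other point, the inner minimum is attained in the open interval $(\sigma,\sigma_m)$, so Lemma~\ref{LemShear}(iv) gives $\partial_xU\ge0$. In all cases, $\partial_xU+\gamma_2\ps U\ge0$ a.e. The transport principle yields $U(\theta_2(x),x)\ge y$.

To the right of $\sigma_m$, define $U$ with the minimum over $[\sigma_m,\sigma]$. The same three cases give $\partial_xU+\gamma_1\ps U\ge0$, because $\ps U=0$ in the third one. Hence $\mu(x)\ge\mu(x_1)$ for $x\ge x_1$ close to $x_1$. Since $\mu$ is continuous, the claim follows.
\end{proof}

\section{Stability analysis}\label{SecStab}

\subsection{The number of acceleration phases}

The data may oscillate infinitely often. Hysteresis removes such oscillations immediately.

\begin{theorem}\label{ThmPhases}
Let $(v,w)$ be admissible, $x_0\in\R$ and $0<t_*<T$. Then $\{\sigma:\ t_*\le\ts(\sigma,x_0)\le T\}$ splits into at most $C\big(1+\log(T/t_*)\big)$ intervals on which $u(\cdot,x_0)$ is monotone. Hence, the same holds for $v(\cdot,x_0)$ on $[t_*,T]$.
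\end{theorem}

\begin{proof}
Let $3c_0=\min(b_A-b_D)$ on the box of states. Given $\sigma_0$, consider the rectangle
\[
R=[\sigma_0-3r,\sigma_0+3r]\times[x_0-k,x_0]\qquad\text{with }\Lambda k\le r,
\]
and put $\beta_{A,D}(x)=b_{A,D}\big(u(\sigma_0,x_0),W(\sigma_0,x),\omega(x)\big)$. By the Lipschitz bounds, we can fix $r$, independently of $(\sigma_0,x_0)$, such that
\[
\big|b_{A,D}(y,W(\sigma,x),\omega(x))-\beta_{A,D}(x)\big|\le c_0\qquad\text{for a.e.\ }(\sigma,x)\in R\text{ and all }y\in u(R).
\]
Put $\gamma_\nu=\beta_D+(1+\nu)c_0$ for $\nu\in[0,1]$. By Lemma~\ref{LemShear}(ii) and the monotonicity of $b_D$, the inequality
\begin{equation}\label{Sub}
\partial_xu+\gamma_\nu\ps u=(\gamma_\nu-B)\ps u\le0
\end{equation}
holds at almost every point of $R\cap\{\ts>0\}$ whose facet has its left end in $R$.

Assume $\ts(\sigma_0,x_0)\ge t_*$ and take $k=c\min\{1,t_*\}$. For small $c$, we have $\ts>0$ on $R\cap\{\sigma\ge\sigma_0-\Lambda k\}$. Let $\sigma_0<\sigma_1<\sigma_2\le\sigma_0+r$ be points whose values $y_j=u(\sigma_j,x_0)$ satisfy $y_1>\max\{y_0,y_2\}$. We claim that
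\begin{equation}\label{Plateau}
u(\cdot,x_0)\le y_2\quad\text{on an interval of length }c_0k\text{ that contains }\sigma_2.
\end{equation}

Let $\theta_0,\theta_2$ be the curves of Lemma~\ref{LemShear}(iv) through $\sigma_0,\sigma_2$. Define the Lipschitz function $U$ as $\max\{u,y_0\}$ to the right of $\theta_0$ and as $y_0$ to the left. The facet through a point with $U>y_0$ cannot reach $\theta_0$, because $u$ increases leftwards along a facet. So $U$ satisfies $\partial_xU+\gamma_0\ps U\le0$ a.e.\ in $R$. Let $\theta_1$ be the curve with slope $\gamma_0$ and $\theta_1(x_0)=\sigma_1$. The transport principle gives $U(\theta_1(x),x)\ge y_1$. Hence $\theta_0<\theta_1$ and $u\ge y_1$ on $\theta_1$. By continuity, also $\theta_1<\theta_2$.

No facet contains both $\theta_0(x)$ and $\theta_1(x)$, since $u$ is larger at the second point. Therefore, \eqref{Sub} holds a.e.\ in the part of $R$ to the right of $\theta_1$. A curve that starts at $(\theta_2(x),x)$ with slope $\gamma_\nu$ stays in that part. It follows that $u(\cdot,x_0)\le y_2$ at all points
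\[
\theta_2(x)+\int_x^{x_0}\gamma_0+\nu c_0(x_0-x),\qquad x\in[x_0-k,x_0],\quad\nu\in[0,1].
\]
These points form an interval of length at least $c_0k$ that contains $\sigma_2$. This proves \eqref{Plateau}.

Now let $J$ be an interval of length at most $r$ on which $t_*\le\ts(\cdot,x_0)\le2t_*$. Suppose that it contains points $\xi_0<\zeta_1<\xi_1<\dots<\xi_n<\zeta_{n+1}$ such that $u$ is larger at each $\zeta_j$ than at its neighbours in this list. For $1\le j\le n$, we may take $\xi_j$ to minimize $u$ on $[\zeta_j,\zeta_{j+1}]$. By \eqref{Plateau}, $u$ is constant on a subinterval of $(\zeta_j,\zeta_{j+1})$ of length $c_0k$. On this subinterval, $\ts=\sigma+\kappa u$ increases by $c_0k$. Hence $n\le t_*/(c_0k)\le C$, and $u$ has at most $C$ monotone pieces in $J$.

Since $u$ is bounded, at most $C$ such intervals cover $\{t_*\le\ts\le2t_*\}$. A dyadic decomposition of $[t_*,T]$ concludes the proof.
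\end{proof}

\subsection{Continuity of the memory}

We now consider two admissible solutions and mark the second one by a tilde. The same $\kappa$ is used for both. Let $\psi(D)=D\big(1+\log^+(1/D)\big)$, with $\psi(0)=0$.

\begin{lemma}\label{LemMemory}
For a.e.\ $x$, the following holds. If $|u-\tilde u|(\cdot,x)\le D$ on the half-line
\[
\Sigma(x):=\{\sigma:\ \min\{\ts,\tilde\ts\}(\sigma,x)\le T\},
\]
then $|W-\tilde W|\le C\big(\psi(D)+|w^0-\tilde w^0|(x)+|\omega-\tilde\omega|(x)\big)$ on $\Sigma(x)$.
\end{lemma}

\begin{proof}
We may assume $0<D\le C$. On $\Sigma(x)$, we have $|\ts-\tilde\ts|\le\kappa D$. As long as $\min\{\ts,\tilde\ts\}\le D$, the bound on the acceleration gives $P+\tilde P\le CD$. On the rest of $\Sigma(x)$, both $u$ and $\tilde u$ have at most $N=C(1+\log^+(1/D))$ monotone pieces, by Theorem~\ref{ThmPhases} with $T+C$ in place of $T$. On each increasing piece of one function, the increment of the other is smaller by at most $2D$. Thus
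\[
|P-\tilde P|\le CD+2ND\le C\psi(D)\qquad\text{on }\Sigma(x).
\]
With $G=g(u,W,\omega)$ and $\tilde G=g(\tilde u,\tilde W,\tilde\omega)$, Lemma~\ref{LemShear}(iii) gives
\[
W-\tilde W=w^0-\tilde w^0+\int_{-\infty}^\sigma G\dd(P-\tilde P)+\int_{-\infty}^\sigma(G-\tilde G)\dd\tilde P.
\]
Both integrals extend over an interval of length at most $C$, and $G$ is Lipschitz in $\sigma$. We integrate the first one by parts and apply Gronwall's inequality.
\end{proof}

\subsection{Uniqueness and continuous dependence}

\begin{theorem}\label{ThmStab}
Let $(v,w)$ and $(\tilde v,\tilde w)$ be admissible solutions, let $T,L>0$, and put
\[
\Delta=\sup|v^0-\tilde v^0|+\|w^0-\tilde w^0\|_{L^1(0,L)}+\|\omega-\tilde\omega\|_{L^1(0,L)}.
\]
Then there are $C>0$ and $\alpha\in(0,1)$, depending only on the model, $T$, $L$ and the common bounds of the two solutions, such that
\[
\int_0^L\!\!\int_0^T\big(|v-\tilde v|+|w-\tilde w|\big)\dd t\dd x\le C\Delta^\alpha.
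\]
In particular, there is at most one admissible solution for given data.
\end{theorem}

\begin{proof}
Put $\delta=\sup|v^0-\tilde v^0|$ and
\[
D(x)=\max\Big\{2\delta,\ \sup_{\Sigma(x)}|u-\tilde u|(\cdot,x)\Big\},\qquad E=\psi(D)+|w^0-\tilde w^0|+|\omega-\tilde\omega|.
\]
The main task is to prove
\begin{equation}\label{Dini}
D'(x_0)\le CE(x_0)\qquad\text{for a.e.\ }x_0>0.
\end{equation}

\emph{Step 1: the boundaries.} Suppose that $\tilde u-u=d>0$ at $(\sigma,x)$, and put $t=\ts(\sigma,x)$. Then $\tilde\ts=t+\kappa d$, so $\tilde u\le\tilde v(t,x)+K\kappa d$, while $u\ge v(t,x)$. Since $K\kappa\le1/2$, we obtain
\begin{equation}\label{Boundary}
d\le2\,|v-\tilde v|(t,x).
\end{equation}
This and the symmetric estimate give $D(0)=2\delta$.

Next, Lemma~\ref{LemShear} yields $\partial_x\ts+\lambda\ps\ts=\lambda+\kappa(\lambda-B)\ps u\ge0$, and likewise for $\tilde\ts$. Hence
\begin{equation}\label{Domain}
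\sigma\in\Sigma(x)\ \text{ and }\ \sigma'\le\sigma-\lambda k\quad\Longrightarrow\quad\sigma'\in\Sigma(x-k)\qquad(k\ge0).
\end{equation}
It follows that $D(x)-Cx$ is nonincreasing. So $D$ is differentiable a.e., and $D(x)\le2\delta+\int_0^xD'$.

\emph{Step 2: the contact set.} Let $x_0$ be a point of differentiability of $D$ and a Lebesgue point of $E$, at which both solutions attain their initial velocities. If $D(x_0)=2\delta$, then $D'(x_0)=0$. So let $D_0:=D(x_0)>2\delta$. By \eqref{Boundary}, the supremum is attained at a point where both times are positive. By symmetry, we may assume that $\tilde u-u=D_0$ and $0<\ts\le T$ there.

Let $\sigma_2$ be the right end of the facet of $u$ through this point. Since $-1/\kappa$ is the smallest possible slope, $\tilde u-u$ is nondecreasing on that facet. So it equals $D_0$ at $\sigma_2\in\Sigma(x_0)$. Let $\sigma_1\le\sigma_2$ be the left end of the facet of $\tilde u$ through $\sigma_2$. On $[\sigma_1,\sigma_2]$, the difference $\tilde u-u$ is nonincreasing, hence equal to $D_0$. This interval therefore lies in a facet of both functions. With $y_j=u(\sigma_j,x_0)$, we have
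\begin{equation}\label{Ends}
u^\downarrow=y_2\quad\text{and}\quad\tilde u^\uparrow=y_1+D_0\qquad\text{on }[\sigma_1,\sigma_2]\times\{x_0\}.
\end{equation}

Put $\beta_{A,D}(y,x)=b_{A,D}(y,W(\sigma_2,x),\omega(x))$. Below, $o(1)$ refers to the limit in which $(\sigma,x)$ approaches $[\sigma_1,\sigma_2]\times\{x_0\}$ with $x<x_0$, outside a null set of labels. In this limit, $\ts(\sigma,x)-\ts(\sigma_2,x)\to0$ and $D(x)\to D_0$. Hence, Lemma~\ref{LemMemory} and \eqref{Domain} give
\begin{equation}\label{Frozen}
\begin{aligned}
b_{A,D}(y,W,\omega)&=\beta_{A,D}(y,x)+o(1),\\
\big|b_{A,D}(y+D_0,\tilde W,\tilde\omega)-\beta_{A,D}(y,x)\big|&\le CE(x)+o(1),
\end{aligned}
\end{equation}
uniformly for bounded $y$. We show that, for every small $\eta>0$ and all sufficiently small $k>0$,
\begin{equation}\label{Goal}
D(x_0)-D(x_0-k)\le C\int_{x_0-k}^{x_0}(E+\eta)\dd x.
\end{equation}
This implies \eqref{Dini}.

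\emph{Step 3: the case $\sigma_1=\sigma_2$.} Put $\gamma_1=\beta_D(y_1,\cdot)-\eta\ge\lambda$ and $\gamma_2=\beta_A(y_1,\cdot)+\eta$. By \eqref{Ends}, \eqref{Frozen} and the semicontinuity of $u^\downarrow$ and $\tilde u^\uparrow$, the following holds a.e.\ near $(\sigma_1,x_0)$ for $x<x_0$:
\[
\begin{aligned}
&B\le\gamma_2&&\text{where }\ps u>0,\qquad&&B\ge\gamma_1&&\text{where }\ps u<0,\\
&\tilde B\ge\gamma_2-CE-2\eta&&\text{where }\ps\tilde u>0,\qquad&&\tilde B\le\gamma_1+CE+2\eta&&\text{where }\ps\tilde u<0.
\end{aligned}
\]
Lemma~\ref{LemCone} provides a point $\sigma_k$ in the base of the triangle with $u(\sigma_k,x_0-k)\le y_1$. It belongs to $\Sigma(x_0-k)$ by \eqref{Domain}. It is joined to $(\sigma_1,x_0)$ by a curve whose slope $\gamma$ is a convex combination of $\gamma_1$ and $\gamma_2$. The second line above gives
\[
\partial_x\tilde u+\gamma\ps\tilde u=(\gamma-\tilde B)\ps\tilde u\le C(E+\eta).
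\]
By the transport principle, $\tilde u(\sigma_k,x_0-k)\ge y_1+D_0-C\int_{x_0-k}^{x_0}(E+\eta)$. This proves \eqref{Goal}.

\emph{Step 4: the case $\sigma_1<\sigma_2$.} Here two shocks overlap, and $y_1>y_2$. Let $4\eta<y_1-y_2$, and let $\Phi$ be the projection of $\R$ onto $Y=[y_2+\eta,y_1-\eta]$. Put
\[
I(x)=\int_{\sigma_1}^{\sigma_2}\Phi(u)\dd\sigma,\qquad\tilde I(x)=\int_{\sigma_1}^{\sigma_2}\Phi(\tilde u-D_0)\dd\sigma,
\]
so that $I(x_0)=\tilde I(x_0)$. For $x$ near $x_0$, both $u$ and $\tilde u-D_0$ are within $\eta/2$ of $y_j$ near $\sigma_j$. Therefore, for a.e.\ such $x$,
\[
I'(x)=\int_Y\beta_D(y,x)\dd y-\int_{\sigma_1}^{\sigma_2}\big(B-\beta_D(u,x)\big)\,\ps\Phi(u)\dd\sigma.
\]
We estimate the last term, including its sign. The set $\{\ps u>0\}$ contributes $o(1)$, because
\[
\int_{\sigma_1}^{\sigma_2}(\ps u)^+\dd\sigma\le K\big(\ts(\sigma_2,x)-\ts(\sigma_1,x)\big)=o(1).
\]
The points with $\ps u<0$ whose facet is a single point contribute $o(1)$ by \eqref{Frozen}.

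It remains to consider the facets that meet $[\sigma_1,\sigma_2]$ and whose range of values $[a,a']$ satisfies $\Phi(a)<\Phi(a')$. Such a facet takes all its values in $Y$ inside $[\sigma_1,\sigma_2]$. By \eqref{Ends} and semicontinuity, $a\ge y_2-\eta$. Hence $\Phi(a)\le a+2\eta$ and $\Phi(a')\le a'$. The mean of $\beta_D(\cdot,x)$ over an interval is nondecreasing and Lipschitz in both endpoints. So $B$ is at least the mean over $[\Phi(a),\Phi(a')]$ minus $C\eta$, and the facet contributes at least $-C\eta\,(\Phi(a')-\Phi(a))$. These lengths add up to at most $|Y|+o(1)$. For $x<x_0$ close to $x_0$, we obtain
\[
I'(x)\ge\int_Y\beta_D(y,x)\dd y-C\eta|Y|.
\]
For a facet of $\tilde u-D_0$, we have instead $a'\le y_1+\eta$, so that $\Phi(a')\ge a'-2\eta$ and $\Phi(a)\ge a$. The same computation gives
\[
\tilde I'(x)\le\int_Y\beta_D(y,x)\dd y+C(E+\eta)|Y|.
\]
Consequently,
\begin{equation}\label{Upper}
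(I-\tilde I)(x_0-k)\le C|Y|\int_{x_0-k}^{x_0}(E+\eta)\dd x.
\end{equation}

Let $d=D_0-D(x_0-k)$. We may assume $d>0$, and $d\le\eta/2$ holds for small $k$. At the label $x_0-k$, we have $\Phi(\tilde u-D_0)\le\Phi(u-d)$ on $[\sigma_1,\sigma_2]$. For $\sigma\le\sigma_2-\lambda k$ this follows from \eqref{Domain}, and on the remaining piece the left-hand side equals $\min Y$. For each $s\in[0,d]$, the function $u-s$ crosses $Y$, and $|\ps u|\le1/\kappa$. Thus
\[
(I-\tilde I)(x_0-k)\ge\int_0^d\big|\{\sigma\in[\sigma_1,\sigma_2]:\ u-s\in Y\}\big|\dd s\ge\kappa|Y|\,d.
\]
Together with \eqref{Upper}, this proves \eqref{Goal}.

\emph{Step 5: conclusion.} By \eqref{Dini}, $D(x)\le C\Delta+C\int_0^x\psi(D)$ on $[0,L]$. Osgood's lemma gives $D\le C\Delta^{\exp(-CL)}$.

For $t\in[0,T]$, the point $\sigma=t-\kappa v(t,x)$ lies in $\Sigma(x)$ and satisfies $u=v(t,x)$. Lemma~\ref{LemShear}(i) yields $\tilde v(t+\kappa D,x)\le v(t,x)+D$, and the same holds with $v$ and $\tilde v$ exchanged. Both functions have locally bounded variation in $t$, uniformly in $x$, so $\int_0^T|v-\tilde v|\dd t\le CD(x)$. At the same point $\sigma$,
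\[
|w-\tilde w|(t,x)\le|W-\tilde W|+C|\ts-\tilde\ts|\le CE(x).
\]
Integration in $x$ completes the proof.
\end{proof}

The proof does not track the extrema of the solutions. In particular, it applies when a strong shock catches an acceleration wave and cancels part of it.

\section{The hydrodynamic limit}\label{SecLimit}

Let $(v^\eps,w^\eps,\omega^\eps,\tau^\eps)$ equal $(v_i,w_i,\omega_i,\tau_i)$ for $x\in((i-1)\eps,i\eps]$. All data are limits in $L^1_{\rm loc}$ of initial values that satisfy \eqref{DiscData}. One can take $v_i(0)=v^0(i\eps)$ and cell averages of $w^0$ and $\omega$.

\begin{theorem}\label{ThmLimit}
For all data $(v^0,w^0,\omega)$, the system \eqref{Macro} has exactly one admissible solution $(v,w)$. If initial values for \eqref{FtL} satisfy \eqref{DiscData} and converge to the data in $L^1_{\rm loc}(\R)$, then
\[
(v^\eps,w^\eps,\tau^\eps)\to\big(v,w,S(v,w,\omega)\big)\quad\text{in }L^1_{\rm loc}([0,\infty)\times\R)\quad\text{as }\eps\to0.
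\]
\end{theorem}

\begin{proof}
By Theorem~\ref{ThmStab}, it suffices to show that every sequence $\eps\to0$ has a subsequence that converges to an admissible solution. Let $K$ bound the accelerations and let $\Lambda$ bound $b_A$, as in Lemma~\ref{LemApriori}.

\emph{Step 1: compactness of the velocity.} The functions $v^\eps(t,x)-Kt$ are nonincreasing in $t$, and $\|v_{i-1}-v_i\|_{L^1(0,\infty)}\le C\eps$. By the theorems of Helly and Arzel\`a-Ascoli, a subsequence of $v^\eps(\cdot,x)$ converges in $L^1_{\rm loc}$ for every $x$. The limit $v(\cdot,x)$, taken right-continuous, depends continuously on $x$ in $L^1_{\rm loc}$. The convergence is pointwise at its continuity points $t>0$. Lemma~\ref{LemApriori} also gives
\[
\int_0^L|v^\eps(t,x)-v^\eps(0,x)|\dd x\le Ct.
\]
So the initial velocity is attained, and (A1) holds.

\emph{Step 2: the minimum principle.} Let $y$ be smaller than the minimum in (A4). By lower semicontinuity, $v(\cdot,x-k)>y$ on an interval $[t_1,t_2]$ with $0<t_1<t-\Lambda k$ and $t_2>t$. Then $v^\eps(\cdot,x-k)\ge y$ on $[t_1,t_2]$ for small $\eps$. Otherwise, the bound $\partial_tv^\eps\le K$ would give $v(s,x-k)\le y$ at an accumulation point $s$ of times where this fails.

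Let $j$ be the car with label $x-k$. For $\mu>0$, small $\eps$ and $n\ge j$, put
\[
U_n(s)=Me^{-\mu(s-t_1)}(1-\mu\Lambda\eps)^{j-n},\qquad Z_n=v_n-y+U_n,
\]
where $M=|y|+\sup_\eps\|v^\eps\|_\infty$. Write $v_{n-1}-v_n=\eps b\dot v_n$ with $b\in\{b_A,b_D\}$. For $n>j$,
\[
\eps b\dot Z_n=Z_{n-1}-Z_n+\eps\mu(\Lambda-b)U_n\ge Z_{n-1}-Z_n.
\]
Since $Z_j\ge0$ and $Z_n(t_1)\ge0$, induction gives $Z_n\ge0$ on $[t_1,t_2]$. In the limit, $v(s,x)\ge y-Me^{-\mu(s-t_1-\Lambda k)}$ for $s\in(t_1,t_2)$. Taking $s=t$ and $\mu\to\infty$ proves (A4).

\emph{Step 3: short oscillations carry little variation.} For $\eta>0$, put
\[
e_i(t)=\min_{[t,t+\eta]}v_i,\qquad f_i=v_i-e_i\ge0.
\]
Let $e_i$ be differentiable at $t>0$, and let $t^*$ be a minimizer. The function $s\mapsto v_i(s+t^*-t)$ touches $e_i$ from above at $t$, so $\dot e_i(t)=\dot v_i(t^*)$. If this number is positive, then $t^*=t$. Hence $\dot e_i^+\le\dot v_i^+$ and $\int_0^T|\dot e_i|\dd t\le C$.

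We omit the argument $\omega_i$ and evaluate $\Gamma=b_A-b_D\ge c$ at $(v_i(t),w_i(t))$. Since $|\dot w_i|\le C$, equation \eqref{FtL2} at the times $t$ and $t^*$ gives
\[
\begin{aligned}
v_{i-1}-v_i&=\eps\big[b_D(v_i,w_i)\dot v_i+\Gamma\dot v_i^+\big],\\
e_{i-1}-e_i\le(v_{i-1}-v_i)(t^*)&\le\eps\big[b_D(e_i,w_i)\dot e_i+\Gamma\dot e_i^++C\eta|\dot e_i|\big].
\end{aligned}
\]
Put $R_i=S(v_i,w_i)-S(e_i,w_i)\in[0,Cf_i]$. Subtracting and using $\partial_vS=b_D$, we get
\[
c\,\eps\,(\dot v_i^+-\dot e_i^+)\le f_{i-1}-f_i-\eps\dot R_i+C\eps\big(f_i+\eta|\dot e_i|\big).
\]
We integrate over $[0,T]$ and sum over $1\le i\le\lceil L/\eps\rceil$. The differences telescope, with $f_0=0$. Since $f_i(t)\le\int_t^{t+\eta}|\dot v_i|$, Lemma~\ref{LemApriori} gives $\int_0^Tf_i\dd t\le C\eta$ and $\eps\sum_iR_i(0)\le C\eta$. Therefore
\begin{equation}\label{Erosion}
\int_0^L\!\!\int_0^T\big[(\partial_tv^\eps)^+-(\partial_te^\eps)^+\big]\dd t\dd x\le C\eta.
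\end{equation}

\emph{Step 4: convergence of the total acceleration.} Fix $x$ and an interval $[a,a+\eta]$. On it, $e^\eps(t)$ is the minimum of the nondecreasing function $\min_{[t,a+\eta]}v^\eps$ and the nonincreasing function $\min_{[a+\eta,t+\eta]}v^\eps$. Its increasing variation is therefore $e^\eps(t_\eps)-e^\eps(a)$ for some $t_\eps\in[a,a+\eta]$. If this is positive, then $e^\eps(a)=v^\eps(s_\eps)$ with $a\le s_\eps<t_\eps$, and the variation is at most $v^\eps(t_\eps)-v^\eps(s_\eps)$.

Along any subsequence, we may assume that $s_\eps$ and $t_\eps$ converge. If the limits coincide, the difference is at most $K(t_\eps-s_\eps)\to0$. Otherwise, we use $\partial_tv^\eps\le K$ to replace $s_\eps$ and $t_\eps$, with an arbitrarily small error, by continuity points of $v$ between the two limits. In both cases,
\[
\limsup_{\eps\to0}\int_a^{a+\eta}(\partial_te^\eps)^+\dd t\le\int_a^{a+\eta}(\partial_tv)^+\dd t.
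\]

Put $Q^\eps(x)=\int_0^T(\partial_tv^\eps)^+\dd t$, and define $Q$ likewise. We take $\eta=T/n$, use \eqref{Erosion} and Fatou's lemma for bounded functions, and let $n\to\infty$. This gives $\limsup\int_0^LQ^\eps\le\int_0^LQ$. On the other hand, $\liminf Q^\eps(x)\ge Q(x)$ for every $x$, by lower semicontinuity of the increasing variation. Hence $Q^\eps\to Q$ in $L^1(0,L)$.

\emph{Step 5: the equations.} Pass to a diagonal subsequence such that, for a.e.\ $x$, we have $Q^\eps(x)\to Q(x)$ for all rational $T$, and $w^\eps(0,x)$ and $\omega^\eps(x)$ converge. For such $x$, the bounded functions $(\partial_tv^\eps)^+$ converge weakly-$*$ to $(\partial_tv)^+$. The functions $w^\eps(\cdot,x)$ are uniformly Lipschitz, and $v^\eps(\cdot,x)$ converges a.e. So every limit of $w^\eps(\cdot,x)$ solves the ordinary differential equation in (A2). Its solution is unique, hence $w^\eps(\cdot,x)$ converges to it. Finally, (A3) is the limit of the identity
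\[
\partial_t\tau^\eps+\frac{v^\eps(t,x)-v^\eps(t,x-\eps)}{\eps}=0.\qedhere
\]
\end{proof}

The total variations of the initial velocities need not converge to that of $v^0$. Estimate \eqref{Erosion} shows that the excess disappears before it can change the memory of the drivers.

\section{Discussion of a localized slowdown}\label{SecJam}

We consider identical drivers, so that $\omega$ and $w^0=\bar w$ are constant, and we omit the argument $\omega$. The initial velocity equals $\bar v$ outside $[0,x_1]$. It is nonincreasing up to a label $x_m$ and nondecreasing afterwards, with $m_0:=v^0(x_m)<\bar v$. The undisturbed headway is $\bar\tau=S(\bar v,\bar w)$. For $y<\bar v$, put
\[
s(y)=\frac{S(\bar v,\bar w)-S(y,\bar w)}{\bar v-y},\qquad F(y)=b_A(y,\bar w)-s(y).
\]
Here $s(y)$ is the time per unit label that a shock from $\bar v$ to $y$ needs to travel upstream. The term $b_A(y,\bar w)$ is the same quantity for the acceleration wave that follows the shock.

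\begin{theorem}\label{ThmJam}
For $x\ge x_m$, let $m(x)=\min_{t\ge0}v(t,x)$ be the lowest speed of driver $x$.
\begin{itemize}
\item[(i)] The function $m$ is nondecreasing and tends to a limit $m_\infty<\bar v$. We have $F\le0$ on $(m_0,m_\infty)$ and $F(m_\infty)\ge0$. In particular, if $F<0$ below some $m_*$ and $F>0$ on $(m_*,\bar v)$, then
\[
m_\infty=\max\{m_0,m_*\}.
\]
\item[(ii)] For $m(x)\le y<\bar v$, driver $x$ spends at least the time $F(y)(x-x_m)$ at speeds $v\le y$.
\item[(iii)] For $t>\Lambda x$, driver $x$ has the speed $\bar v$ and a constant headway. As $x\to\infty$, this headway tends to a value $\tau_{\rm out}>\bar\tau$ that depends on the perturbation only through $m_\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We approximate with $v_i(0)=v^0(i\eps)$. The cars up to the slowest one never decelerate. For the later cars, $d_i(0)\le0$ and $\dot d_i=\dot v_{i-1}-d_i/(\eps b)$ with $b\in\{b_A,b_D\}$. By induction, each $v_i$ is first nonincreasing and then nondecreasing, with values in $[m_0,\bar v]$. The same holds for $v(\cdot,x)$. For $x>x_m$, it also holds for the extension to $t\in\R$. Condition (A4) with $k=x$ gives $v=\bar v$ for $t>\Lambda x$.

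The function $\min_\sigma u(\sigma,x)$ is Lipschitz. It equals $m_0$ for $x<x_m$ and $m(x)$ for $x\ge x_m$. For a.e.\ $x>x_m$, we have $m(x-k)\le m(x)$ for small $k$. This follows from (A4) if the minimum is attained at a positive time, and from the initial condition otherwise. Hence $m$ is nondecreasing, with $m(x_m)=m_0$.

For $x>x_m$ and $m(x)<y<\bar v$, write $\{t\in\R:\ v(t,x)\le y\}=[\theta^-(y,x),\theta^+(y,x)]$. The two endpoints are locally separated, since $\{u<y\}$ is open. For a.e.\ $y$, the identity \eqref{Levels} in the appendix thus gives
\[
\partial_x\theta^\pm=\mathcal B(\theta^\pm,x)
\]
in the sense of distributions, where $\mathcal B$ is the coefficient $B$ in the original variables. Let $\hat w(y;m)$ solve $\partial_y\hat w=g(y,\hat w)$ with $\hat w(m;m)=\bar w$. For a.e.\ $(y,x)$, the acceleration at time $\theta^+$ exists and is positive. By \eqref{Structure}, we obtain
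\begin{equation}\label{Fronts}
\partial_x\theta^+=b_A\big(y,\hat w(y;m(x))\big)\ge b_A(y,\bar w),\qquad\partial_x\theta^-\le s(y)\quad\text{where }\theta^->0.
\end{equation}
So $\theta^+-\max\{\theta^-,0\}\ge F(y)(x-x_m)$ for a.e.\ $(y,x)$. The left-hand side is the measure of $\{t\ge0:\ v\le y\}$, which is upper semicontinuous in $(y,x)$. This proves (ii).

If $F(m(x))>0$, then (ii) shows that $u(\cdot,x)=m(x)$ on an interval of positive length. Almost everywhere on $\{u=m\}$, we have $\ps u=0$ and $m'=\partial_xu=0$. Hence $m'=0$ a.e.\ on $\{F(m)>0\}$. The Lipschitz function $m$ maps this set to a null set, so $F\le0$ on $(m_0,m_\infty)$. Since $F(\bar v-)=(b_A-b_D)(\bar v,\bar w)>0$, it follows that $m_\infty<\bar v$.

For a.e.\ $x>x_1$, all times $\theta^-$ are positive. As $\mathcal B$ averages $b_D$ over each jump,
\[
\int_{m(x)}^{\bar v}\mathcal B(\theta^-(y,x),x)\dd y=S(\bar v,\bar w)-S(m(x),\bar w).
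\]
So the mean of $\theta^-(\cdot,x)$ over $(m_\infty,\bar v)$ equals $s(m_\infty)x+o(x)$ as $x\to\infty$. This mean is at most $\theta^+(y,x)$ for every $y\in(m_\infty,\bar v)$. By \eqref{Fronts}, we get $s(m_\infty)\le b_A(y,\hat w(y;m_\infty))$ for a.e.\ such $y$. Letting $y\downarrow m_\infty$ gives $F(m_\infty)\ge0$, which completes (i).

Finally, a driver $x>x_1$ ends with the headway $S(\bar v,\hat w(\bar v;m(x)))$. Its limit exceeds $\bar\tau$, because $g>0$, $\partial_wS>0$ and $m_\infty<\bar v$.
\end{proof}

For the law \eqref{GHR}, the jam is explicit. With $r=c_D/c_A>1$ and $z=(\bar v-y)/c_D$, we have
\[
F(y)=\frac{\bar\tau e^{-z}}{c_D}\Big(r-\frac{e^z-1}{z}\Big).
\]
Let $z_*>0$ solve $e^{z}-1=rz$. A slowdown of depth less than $c_Dz_*$ keeps its depth forever, and its duration grows at least linearly upstream. All deeper slowdowns lead to the same limits
\[
m_\infty=\bar v-c_Dz_*,\qquad\tau_{\rm out}=\bar\tau\,e^{(r-1)z_*}.
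\]
For instance, $r=1.2$ gives $z_*\approx0.354$. The flow out of the jam is then about $7\%$ below the flow into it.

\begin{remark}\label{RemSharp}
The bound $d_i(0)\le K_0\eps$ cannot be dropped from Theorem~\ref{ThmLimit}, even if the total variation stays bounded. For $v^0$ as above, the velocities $v^0(x/\nu)$ converge in $L^1_{\rm loc}$ to $\bar v$ as $\nu\to0$. The corresponding solutions are $(v,w)(t/\nu,x/\nu)$. By Theorem~\ref{ThmJam}, their headways converge to $\tau_{\rm out}\ne\bar\tau$ on $\{t>\Lambda x>0\}$. Choosing $\eps$ small enough for each $\nu$, we obtain solutions of \eqref{FtL} that do not converge to uniform flow, although their initial values do. Thus a vanishing fraction of the drivers can cause a macroscopic jam.
\end{remark}

\section{Summary}

We have studied the third-order model of \cite{GV} with different hesitation laws for acceleration and deceleration. A bound on the acceleration and a minimum principle select a unique global solution for large data. This solution is H\"older stable and is the limit of the Follow-the-Leader dynamics. The asymmetry limits the number of acceleration phases, and it turns a localized slowdown into a permanent jam with reduced outflow. Initial jumps that produce centred rarefaction waves, vacuum and relaxation terms are not covered, and no rate is proved for the hydrodynamic limit.

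\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{LemShear}]
The map $t\mapsto t-\kappa v(t,x)$ is right-continuous and increases with slope at least $1-\kappa K\ge1/2$. Its generalized inverse satisfies $0\le\ps\ts\le(1-\kappa K)^{-1}$, which gives the bounds on $\ps u$. Moreover, $\ts(\sigma,x)\le t$ holds if and only if $\sigma\le t-\kappa v(t,x)$. The choice $t=\sigma+\kappa y$ gives the equivalence in (i).

Convergence of these monotone maps in $L^1_{\rm loc}$ implies locally uniform convergence of their inverses. So $\ts$ and $u$ are continuous on $\R^2$. A limit of facets is therefore contained in a facet, which proves the semicontinuity statements. Part (iii) follows from (A2) by the monotone Lipschitz substitution $t=\ts(\sigma,x)$.

For (ii), define a Borel function $\mathcal B(t,x)$ as follows. For $t\le0$, it equals $\Lambda$. For $t>0$, it equals $b_A(v,w,\omega)$ where the classical derivative $\partial_tv$ exists and is positive. Elsewhere, it is the mean of $b_D(\cdot,w,\omega)$ over $[v(t,x),v(t-,x)]$. The chain rule for functions of bounded variation in one variable, together with (A2) and \eqref{Structure}, gives $\partial_tS(v,w,\omega)=\mathcal B\,\partial_tv$ as measures on $t>0$, for a.e.\ $x$. Hence
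\[
\partial_xv+\mathcal B\,\partial_tv=0
\]
for $t>0$ by (A3), and for $t<0$ by construction. Cutting off test functions near $t=0$ shows that this holds on $\R^2$, because $v(\cdot,x)$ is continuous at $t=0$ for a.e.\ $x$. In particular, $v\in BV_{\rm loc}(\R^2)$.

The coarea formula \cite[Th.~3.40]{AFP} states that $\nabla v=\int\nabla\mathbf 1_{\{v>y\}}\dd y$ and $|\nabla v|=\int|\nabla\mathbf 1_{\{v>y\}}|\dd y$ as measures. So for a.e.\ $y$, the measure $\nabla\mathbf 1_{\{v>y\}}$ has the direction $\nabla v/|\nabla v|$, and
\begin{equation}\label{Levels}\tag{L}
\partial_x\mathbf 1_{\{v>y\}}+\mathcal B\,\partial_t\mathbf 1_{\{v>y\}}=0.
\end{equation}
By (i), the set $\{u>y\}$ is the translate of $\{v>y\}$ by $(-\kappa y,0)$. Its indicator function satisfies \eqref{Levels} with the coefficient $\mathcal B(\sigma+\kappa y,x)$. Its gradient is supported in $\{u=y\}$, where this coefficient equals $B(\sigma,x):=\mathcal B(\ts(\sigma,x),x)$. Integration in $y$ gives $\partial_xu+B\ps u=0$, so $u$ is Lipschitz. Where $\ps u$ exists, it is positive exactly when $v(\cdot,x)$ has a positive derivative at $\ts$. This identifies $B$.

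For (iv), put $y=u(\sigma_0,x_0)$ and $t_0=\sigma_0+\kappa y$, so that $v(t_0,x_0)\le y$. Applying (A4) $n$ times with step $k/n$ gives times $t_j$ with
\[
0\le t_j-t_{j+1}\le\Lambda k/n\qquad\text{and}\qquad v(t_j,x_0-jk/n)\le y.
\]
By (i), we have $u(t_j-\kappa y,x_0-jk/n)\le y$. A subsequence of the polygons through these points converges uniformly to the required curve.
\end{proof}

\end{document}
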